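# Maximum Risk Minimization in Unseen Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum risk minimization (MaxRM) fits a predictor by minimizing the largest risk over $K$ training environments. Its usual guarantee covers mixtures of these environments, but a new environment is rarely such a mixture. We suppose that environments are drawn independently from an unknown law and ask how far the risk in a new one must exceed the best achievable worst-case risk. Responses and predictors are bounded and otherwise arbitrary. For every family of non-atomic covariate distributions, we prove that the minimax excess is of order $\rho_K$ up to a factor $\log\log(1/\rho_K)$, where $\rho_K$ measures how well one covariate vector identifies its environment. The factor disappears under mild growth conditions. The result holds for the mean squared error, the negative reward and the regret. It gives a necessary and sufficient condition for worst-case generalization, and the dimension-free rate $1/K$ under bounded density ratios. An interior-point method that is stopped early attains the upper bounds, while exact MaxRM solutions can be much worse. We also prove a finite-sample bound for trees and forests.

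## 1 Introduction

Suppose that a response $Y$ is to be predicted from covariates $X\in\mathbb R^d$, using data from environments with distributions $P_1,\dots,P_K$. MaxRM solves

$$\min_{f}\ \max_{e\le K}\ R_{P_e}(f),\tag{1}$$

where $R_P(f)$ is the risk of $f$ under $P$. This principle underlies maximin regression and magging (Meinshausen and Bühlmann, 2015; Bühlmann and Meinshausen, 2016), group distributionally robust optimization (Sagawa et al., 2020), and the MaxRM random forests of Freni et al. (2025).

A solution of (1) is worst-case optimal over all mixtures of the training distributions (Freni et al., 2025; see also Wang et al., 2025). The intended use goes further. Freni et al. train on twenty Californian counties and measure the largest error on five others, which need not be mixtures of the twenty. When does MaxRM protect environments that it has not seen, and how many training environments does it need?

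One line of work answers such questions through the number of parameters. For convex programs with $T$ variables, the scenario approach bounds the probability of violating a new constraint by about $T/K$ (Calafiore and Campi, 2005; Campi and Garatti, 2008). Mo et al. (2024, Section 4.2) treat minimax regret over a population of environments under a parametric complexity assumption. These bounds say nothing about a tree with more leaves than there are environments.

A second line uses uniform convergence across environments. It covers the average risk (Blanchard et al., 2011), quantiles of the risk (Eastwood et al., 2022) and the maximum risk (Dwork et al., 2025). The last paper is closest to ours. It introduces the domain shattering dimension and proves bounds that are tight up to logarithms for binary classification. Its upper bound also applies to regression, for every solution of (1). We show that any bound valid for every solution can be of order $K^{-1/2}$ at best in a problem whose optimal rate is $K^{-1}$ (Remark 8).

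We determine the optimal rate for regression, up to an iterated logarithm, for every family of non-atomic covariate distributions (Theorem 3). The rate is governed by the $\chi^2$-information that the covariates carry about the environment. The same quantity governs the average risk (Proposition 4), so worst-case protection is nearly free in terms of environments. Table 1 lists cases in which our bounds match up to constants.

| Admissible covariate distributions | Minimax excess risk |
|---|---|
| A single distribution | $1/K$ |
| Gaussian shifts of bounded size, in any dimension | $1/K$ |
| Density at most $B$ with respect to a reference measure | $\min\{1,B/K\}$ |
| Density with second moment at most $B$ | $\min\{1,\sqrt{B/K}\}$ |
| Kullback–Leibler ball of radius one | $1/\log(K+1)$ |
| Not uniformly absolutely continuous with respect to any probability measure | $1$ |

*Table 1: Orders of the minimax excess risk in a new environment (Corollaries 5 and 6).*

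The estimator is a point on the central path of (1) (Section 3). Its analysis builds on leave-one-out stability (Bousquet and Elisseeff, 2002) and on the idea of bounding leave-one-out errors by dual variables (Jaakkola and Haussler, 1999; Zhang, 2003). Those arguments obtain curvature from a norm penalty. Here it comes only from the other environments, in proportion to dual weights that depend on the data and span many scales. Controlling these scales is the main step.

Section 4 treats trees fitted to finitely many observations. There, the number of leaves needs to be small only relative to the total sample size. Dwork et al. (2026) found a related saving in classification.

### 1.1 Notation

We write $N:=K+1$ and $x_+:=\max\{x,0\}$, and we set $0/0:=0$. The covariate marginal of $P$ is $P^X$, and $R_e$ abbreviates $R_{P_e}$. Given finitely many covariate distributions, $p_1,p_2,\dots$ denote their densities with respect to a common dominating measure, which we omit from integrals. The relations $\lesssim$ and $\asymp$ hide constant factors.

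## 2 MaxRM with random environments

**Setting 1.** Let $\mathcal Q$ be a nonempty set of probability measures on $\mathbb R^d$, and let $K\ge1$. The environments $P_1,\dots,P_{K+1}$ are distributions on $\mathbb R^d\times[-1,1]$. They are drawn independently from an unknown law $\Pi$ under which $P^X\in\mathcal Q$ almost surely. The class $\mathcal F$ consists of all measurable functions $\mathbb R^d\to[-1,1]$. The risk is

$$R_P(f):=\mathbb E_P[(Y-f(X))^2]-c(P),$$

where $c(P)=0$ for the mean squared error (MSE), $c(P)=\mathbb E_P[Y^2]$ for the negative reward, and $c(P)=\inf_{g\in\mathcal F}\mathbb E_P[(Y-g(X))^2]$ for the regret.

In all three cases $-1\le R_P(f)\le4$ and $R_P(0)\le1$. Define the training value and the population value of MaxRM by

$$V_K:=\inf_{f\in\mathcal F}\max_{e\le K}R_e(f),\qquad V(\Pi):=\inf_{f\in\mathcal F}\operatorname*{ess\,sup}_{P\sim\Pi}R_P(f).$$

Then $V_K\le V(\Pi)$ almost surely. We use $V(\Pi)$ as the benchmark, as do Dwork et al. (2025), and study

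$$M_K(\mathcal Q):=\inf_{\hat f}\ \sup_\Pi\ \mathbb E\big[(R_{K+1}(\hat f)-V(\Pi))_+\big].$$

Because of the positive part, good performance in some environments cannot compensate for failures in others. The infimum is over all, possibly randomized, rules that map $P_1,\dots,P_K$ to $\mathcal F$. Thus the training distributions are known exactly until Section 4, which isolates the cost of having few environments.

### 2.1 The effective number of covariate distributions

**Definition 2.** For covariate distributions $Q_1,\dots,Q_k$, let

$$I(Q_1,\dots,Q_k):=\int\frac{\sum_e p_e^2}{\sum_e p_e}.$$

For real $k\ge1$, let $D_k$ be the supremum of $I$ over lists of at most $k$ members of $\mathcal Q$, with repetitions allowed. Set $D_k:=0$ for $k<1$, and

$$\rho_K:=D_N/N.$$

To interpret $I$, draw a label uniformly from $\{1,\dots,k\}$, draw $X$ from the corresponding distribution, and guess the label by sampling from its posterior. The guess is correct with probability $I/k$. Equivalently, $I-1$ is the $\chi^2$-information between the label and $X$. Identical distributions give $I=1$, and disjoint supports give $I=k$.

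For positive integers $k$ and $l$, the definition gives

$$1\le D_k\le\kappa_k\le k,\qquad D_{k+l}\le D_k+D_l,\qquad\text{where }\ \kappa_k:=\sup_{Q_1,\dots,Q_k\in\mathcal Q}\int\max_e p_e.\tag{2}$$

### 2.2 The minimax rate

**Theorem 3 (Minimax excess risk in a new environment).** *Let the members of $\mathcal Q$ be non-atomic. For each of the three risks and all $K\ge1$,*

$$\frac{\rho_K}{16}\ \le\ M_K(\mathcal Q)\ \le\ 500\,\rho_K\log_2\log_2\frac4{\rho_K}.$$

*In addition,*

$$M_K(\mathcal Q)\le\frac{400}{N}\min\Big\{\sum_{j\ge0}D_{N/2^j},\ D_{3N^2}\Big\}.$$

*In particular, $M_K(\mathcal Q)\asymp\rho_K$ whenever $D_k\asymp k^\gamma(\log(k+1))^\lambda$ for some $\gamma\ge0$ and $\lambda\in\mathbb R$.*

The proof is in Appendix A.3. The upper bounds also hold when atoms are present, and with the smaller benchmark $V_K$.

For comparison, consider the average risk, which pooled least squares targets:

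$$M_K^{\rm avg}(\mathcal Q):=\inf_{\hat f}\sup_\Pi\Big\{\mathbb E[R_{K+1}(\hat f)]-\inf_{f\in\mathcal F}\mathbb E[R_{K+1}(f)]\Big\}.$$

**Proposition 4 (Average risk).** *For every $\mathcal Q$, we have $\rho_K/6\le M_K^{\rm avg}(\mathcal Q)\le16\rho_K$.*

The worst-case and average-case problems therefore have the same rate, up to the iterated logarithm. Theorem 3 also identifies exactly when worst-case generalization is possible.

**Corollary 5 (Dichotomy).** *Let the members of $\mathcal Q$ be non-atomic. If there is a probability measure $\nu$ such that $\sup_{Q\in\mathcal Q}Q(C)\to0$ as $\nu(C)\to0$, then $M_K(\mathcal Q)\to0$. Otherwise, $\inf_K M_K(\mathcal Q)>0$.*

**Corollary 6 (Exact rates).** *Let $\nu$ be a non-atomic probability measure.*

1. *If $\mathcal Q=\{\nu\}$, then $M_K\asymp1/K$. The same holds for a family of Gaussians $\mathcal N(\theta,\mathrm{Id})$ whose means lie in a set of diameter $r$, with constants depending only on $r$.*
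2. *Let $\alpha\in(1,\infty]$, $\gamma=1-1/\alpha$ and $B\ge4$. If $\mathcal Q=\{Q:\|dQ/d\nu\|_{L^\alpha(\nu)}\le B^\gamma\}$, then $M_K\asymp\min\{1,(B/K)^\gamma\}$, with constants depending only on $\alpha$.*
3. *If $\mathcal Q=\{Q:\mathrm{KL}(Q\,\|\,\nu)\le1\}$, then $M_K\asymp1/\log(K+1)$.*

These three results are proved in Appendix A.4.

## 3 Central-path MaxRM

Freni et al. (2025) write (1) in epigraph form and apply an interior-point method. We keep the barrier parameter of such a method at a positive value $\beta$:

$$(\hat f_\beta,\hat z_\beta)\in\operatorname*{arg\,min}_{f\in\mathcal F,\ z>\max_eR_e(f)}\Big\{z-\beta\sum_{e=1}^K\log\big(z-R_e(f)\big)\Big\}.\tag{3}$$

This is the central path of Boyd and Vandenberghe (2004, Chapter 11). A minimizer exists and satisfies $\hat z_\beta\le V_K+\beta K$ (Lemma 11). Our results hold for any measurable choice of minimizer.

The dual weights $q_e=\beta/(\hat z_\beta-R_e(\hat f_\beta))$ sum to one, and $\hat f_\beta$ is the regression function of the mixture $\sum_eq_eP_e$. It therefore has the distribution-weighted form studied by Mansour et al. (2008).

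**Theorem 7 (Guarantees on the central path).** *Consider Setting 1 with any $\mathcal Q$ and any of the three risks.*

*(i) For $\beta=104\rho_K/N$,*

$$\mathbb E\big[(R_{K+1}(\hat f_\beta)-V_K)_+\big]\le\min\Big\{500\,\rho_K\log_2\log_2\frac4{\rho_K},\ \frac{400}N\sum_{j\ge0}D_{N/2^j}\Big\}.$$

*(ii) Let $\beta=N^{-2}$ and $\Lambda:=\min\{\kappa_{2K},\,2D_{3N^2},\,4D_N\log_2(6N^2)\}$. Then*

$$\mathbb E\big[(R_{K+1}(\hat f_\beta)-V_K)_+\big]\le\frac{3+26\Lambda}{N}.$$

*(iii) Let $\beta$ and $\Lambda$ be as in (ii), let $\varepsilon>0$ and let $\delta\in(0,1)$. With probability at least $1-\delta$ over the training environments,*

$$\Pi\Big\{P:\ R_P(\hat f_\beta)>V_K+\frac5K+\varepsilon\Big\}\le\frac{52\,\Lambda\,\lceil\log_2(1/\delta)\rceil}{\varepsilon K}.$$

The proof is in Appendix A.2. The choice $\beta=N^{-2}$ needs no knowledge of $\mathcal Q$. It is always within a logarithmic factor of the lower bound in Theorem 3, and it attains every rate in Corollary 6. Parts (i) and (ii) use only exchangeability, so they also cover random splits of a fixed set of counties.

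The choice among near-minimizers of (1) matters, as the next example shows.

**Remark 8 (Exact solutions can be suboptimal).** Take the MSE, $d=1$ and $K\ge2$. Let $\Pi$ give mass $1/2$ to an environment in which $X$ is uniform on $[-1,0)$ and $Y=\pm1/2$ is an independent fair coin. Spread the remaining mass evenly over $2K$ environments with $X$ uniform on $[0,1]$ and $Y=\xi_j(X)/4$, where the $\xi_j$ are distinct Rademacher functions. Then $V(\Pi)=1/4$ and $D_k\le2$, so Theorem 7 gives the rate $1/K$.

With probability at least $1/2$, the training set contains the first environment and $k\ge1$ distinct others. Let $S$ be the sum of their functions $\xi_j$. By Khintchine's inequality, $b:=k^{-1}\int_0^1|S|\ge(2K)^{-1/2}$. Choose $\theta\in[0.4,0.75]$ with $\theta^2-\theta b/2=3/16$, and put $f=\theta\operatorname{sign}(S)\mathbf 1_{[0,1]}$, where $\operatorname{sign}(0)=1$.

Every training risk of $f$ equals $1/4$, so $f$ solves (1) exactly. The unseen environments have total mass at least $1/4$, and in each of them $f$ has risk $1/4+\theta b/2$. The expected excess of this solution is therefore at least of order $K^{-1/2}$.

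## 4 Finite-sample guarantee for trees and forests

We now observe $m$ independent observations from each training environment, so that $n=Km$. Fix a partition $\mathcal L=\{\mathcal X_1,\dots,\mathcal X_T\}$, and let $h_\theta$ be the tree with leaf values $\theta\in[-1,1]^T$. Define $\hat h$ by solving (3) over these trees, with empirical risks and $\beta=N^{-2}$. This is the post-hoc leaf adjustment of Freni et al. (2025), stopped on the central path. Let

$$V_K(\mathcal L):=\min_\theta\max_{e\le K}R_e(h_\theta).$$

**Theorem 9 (Trees in a new environment).** *For the MSE and the negative reward, there is a universal constant $C$ such that*

$$\mathbb E\big[(R_{K+1}(\hat h)-V_K(\mathcal L))_+\big]\le C\Big(\rho_K\log N+\frac{T\log^2N}{n}+\sqrt{\frac{\log N}{m}}\Big).$$

The proof is in Appendix A.5. The number of leaves may be much larger than both $K$ and $m$.

Since the risk is convex, the same bound holds for a forest of such trees with at most $T$ leaves each, with $V_K(\mathcal L)$ replaced by its average over the trees. The partitions may be random, provided that they are independent of $P_1,\dots,P_{K+1}$ and the observations. For example, they may be grown by any splitting rule on a separate set of environments.

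**Corollary 10 (Comparison with the unrestricted value).** *Let $X\in[0,1]^d$ and $s\in(0,1]$. Suppose that, almost surely, every mixture of the training environments has an $s$-Hölder regression function in $\mathcal F$, with a fixed Hölder constant. For the risks in Theorem 9 and a regular grid with $T\asymp n^{d/(2s+d)}$ cells,*

$$\mathbb E\big[(R_{K+1}(\hat h)-V_K)_+\big]\lesssim\rho_K\log N+n^{-2s/(2s+d)}\log^2N+\sqrt{(\log N)/m}.$$

Up to the logarithm, the middle term is the optimal rate for $n$ observations from a single environment (Stone, 1982).

## 5 Summary and future work

The rate at which MaxRM can generalize to a new environment is set by how well the covariates identify the environment. It is of order $\rho_K$ for every family of non-atomic covariate distributions, up to an iterated logarithm, and a point on the central path attains the upper bound.

Several questions remain open. We do not know whether the iterated logarithm is needed when $D_k$ grows irregularly. Theorem 9 does not cover the regret or partitions grown on the environments that determine the leaf values, and we do not claim that its dependence on $m$ is optimal. Finally, our constants are too large to give useful numerical bounds for twenty environments.

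## Appendix A. Proofs

### A.1 Auxiliary lemmas

The three lemmas below are deterministic and hold on any measurable covariate space. Let $(P_e)_{e\in A}$ be a nonempty finite family of environments, with MaxRM value $V_A$. For a probability vector $q$ on $A$, write

$$R_q:=\sum_eq_eR_e,\qquad p_q:=\sum_eq_ep_e,\qquad\|h\|_q^2:=\int h^2p_q.$$

**Lemma 11 (Optimality conditions).** *Problem (3) for the family $A$ has a minimizer. For any minimizer $(f,z)$, put $s_e:=z-R_e(f)$ and $q_e:=\beta/s_e$. Then $\sum_eq_e=1$,*

$$R_q(g)-R_q(f)\ge\|g-f\|_q^2\quad\text{for all }g\in\mathcal F,\tag{4}$$

*and*

$$z=R_q(f)+\beta|A|\le V_A+\beta|A|.\tag{5}$$

*Proof.* The minimum over $z$ is attained and is a continuous nondecreasing function of $(R_e(f))_{e\in A}$. In $L^2(\sum_eP_e^X)$, the set $\mathcal F$ is weakly compact and each $R_e$ is weakly lower semicontinuous. Hence a minimizer exists.

Differentiating in $z$ gives $\sum_eq_e=1$. Differentiating along $f+t(g-f)$ at $t=0$ shows that $R_q$ has a nonnegative derivative in the direction $g-f$. The left side of (4) equals this derivative plus $\|g-f\|_q^2$. Finally, $z-R_q(f)=\sum_eq_es_e=\beta|A|$, and (4) implies $R_q(f)\le V_A$. ∎

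With these weights, define the *influence* of environment $e$ by

$$a_e:=\int\frac{q_ep_e^2}{p_q}.$$

We have $q_e\le a_e\le1$, by the Cauchy–Schwarz inequality and because $q_ep_e\le p_q$. For $U\subseteq A$, let $a(U)$ and $q(U)$ be the sums of $a_e$ and $q_e$ over $U$.

**Lemma 12 (Deleting environments).** *Let $\emptyset\ne J\subsetneq A$, and let $(f',z')$ solve (3) for $A\setminus J$ with the same $\beta$. Then*

$$\sum_{e\in J}\frac{q_e}{q(J)}\big(R_e(f')-z'+s_e\big)\le26\,a(J)+2\beta|A|.$$

*Proof.* Call the left side $\Delta$, and put $h=f'-f$. Define $s_e'=z'-R_e(f')$ for all $e\in A$. Let $q'_e=\beta/s'_e$ for $e\notin J$ and $q'_e=0$ for $e\in J$. Both $q$ and $q'$ sum to one. Applying (4) to both problems therefore gives

$$\sum_{e\in A}(q_e-q_e')(s_e-s_e')=[R_q(f')-R_q(f)]+[R_{q'}(f)-R_{q'}(f')]\ge\|h\|_q^2.$$

The terms with $e\notin J$ are nonpositive, since $s\mapsto\beta/s$ is decreasing. The remaining terms sum to $q(J)\Delta$. Hence $\Delta\ge0$ and

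$$\|h\|_q^2\le q(J)\Delta.\tag{6}$$

Now write

$$\Delta=(z-z')+\sum_{e\in J}\frac{q_e}{q(J)}\big(R_e(f')-R_e(f)\big).$$

The squared loss is $4$-Lipschitz on the relevant range. By the Cauchy–Schwarz inequality,

$$R_e(f')-R_e(f)\le4\int|h|p_e\le4\|h\|_q\sqrt{a_e/q_e}.$$

By Jensen's inequality and (6), the weighted sum over $J$ is at most

$$4\|h\|_q\sqrt{a(J)/q(J)}\le4\sqrt{a(J)\Delta}.$$

Next, (4) and (5) give $z\le R_q(f')+\beta|A|$. The difference $R_e(f')-z'$ is negative outside $J$ and at most $5$ on $J$. Thus

$$z-z'\le\beta|A|+5q(J)\le\beta|A|+5a(J).$$

Combining these bounds,

$$\Delta\le\beta|A|+5a(J)+4\sqrt{a(J)\Delta}\le\beta|A|+13a(J)+\Delta/2.$$

Rearranging proves the claim. ∎

**Lemma 13 (Rounding the weights).**

*(i) Suppose that $tn_e\le q_e\le2tn_e$ for all $e\in U$, where $t>0$ and the $n_e$ are positive integers. Then $a(U)$ is at most twice the value of $I$ for the list that contains $n_e$ copies of $P_e^X$ for each $e\in U$. If these marginals lie in $\mathcal Q$, then $a(U)\le2D_{\sum_{e\in U}n_e}$.*

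*(ii) If $\beta=N^{-2}$ and $|A|\le2K$, then*

$$a(A)\le2\log_2(6N^2)\max_{\emptyset\ne U\subseteq A}I\big((P_e^X)_{e\in U}\big).$$

*If all marginals also lie in $\mathcal Q$, then $a(A)\le\Lambda$.*

*Proof.* Part (i) follows by integrating

$$\frac{\sum_{U}q_ep_e^2}{p_q}\le2\,\frac{\sum_Un_ep_e^2}{\sum_Un_ep_e}.$$

For (ii), (5) gives $s_e\le V_A+\beta|A|+1\le3$, so $q_e\ge1/(3N^2)$. The weights therefore fall into at most $\log_2(6N^2)$ dyadic intervals. Applying (i) with $n_e=1$ in each interval proves the first claim.

Since $D_{2K}\le2D_N$, this yields $a(A)\le4D_N\log_2(6N^2)$. Applying (i) with $t=1/(3N^2)$ and $n_e=\lfloor q_e/t\rfloor$ yields $a(A)\le2D_{3N^2}$. Finally, $\sum_eq_ep_e^2/p_q\le\max_ep_e$, so $a(A)\le\kappa_{2K}$. ∎

### A.2 Proof of Theorem 7

Let $A=\{1,\dots,N\}$ and $\mu=\beta N$, and let $q_e,s_e,a_e$ refer to the solution for all $N$ environments. Let $f_{-e}$ be the estimator trained on $A\setminus\{e\}$. Lemma 12 with $J=\{e\}$, together with (5), gives

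$$R_e(f_{-e})-V_{A\setminus\{e\}}\le3\mu+26a_e-s_e.$$

Put $S:=\{e:26a_e>s_e\}$. By exchangeability,

$$\mathbb E\big[(R_{K+1}(\hat f_\beta)-V_K)_+\big]\le3\mu+\frac{26}N\,\mathbb E[a(S)].\tag{7}$$

**Proof of (i).** Here $\mu=104\rho_K$. Split $S$ into

$$S_0=\{e\in S:Nq_e\ge1\},\qquad S_j=\{e\in S:2^{-j}\le Nq_e<2^{1-j}\}\quad(j\ge1).$$

Lemma 13(i) with $n_e=\lfloor Nq_e\rfloor$ gives $a(S_0)\le2D_N$. With $n_e=1$, it gives $a(S_j)\le2D_{|S_j|}\le2N\rho_K$ for $j\ge1$.

An environment with a small weight has a large slack $s_e$, so it can belong to $S$ only if its influence is large. Precisely, for $j\ge1$ and $e\in S_j$,

$$1\ge a_e>\frac{s_e}{26}=\frac{\mu}{26Nq_e}>2^{j+1}\rho_K.$$

It follows that, for $j\ge1$,

$$|S_j|\le N2^{-j},\qquad\text{and}\qquad S_j=\emptyset\ \text{ if }j\ge\log_2(1/\rho_K).\tag{8}$$

In particular, $a(S)\le2\sum_{j\ge0}D_{N/2^j}$. The right side of (7) is then at most $(364/N)\sum_{j\ge0}D_{N/2^j}$.

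For the other bound, we merge many scales into one list. Let $b=2^i$ for an integer $i\ge0$, and let $U_i=\bigcup_{b\le j<2b}S_j$. Apply Lemma 13(i) to $U_i$, with $t=2^{1-2b}/N$ and $n_e=2^{2b-1-j}$ for $e\in S_j$. By (8),

$$\sum_{e\in U_i}n_e\le N\sum_{j\ge b}2^{2b-1-2j}=\frac{2N}3,$$

so $a(U_i)\le2D_N$.

Let $\ell=\log_2\log_2(4/\rho_K)\ge1$. By (8), at most $\ell+1$ of the sets $U_i$ are nonempty. Hence $a(S)\le2(\ell+2)D_N\le6\ell D_N$. The right side of (7) is at most $312\rho_K+156\ell\rho_K\le500\ell\rho_K$.

**Proof of (ii).** Here $\mu=1/N$, and $a(S)\le\Lambda$ by Lemma 13(ii). Insert both in (7).

**Proof of (iii).** Let $L=\lceil\log_2(1/\delta)\rceil$. The claim is trivial if $\varepsilon\ge5$ or $L>K$, so assume otherwise. Put

$$Z:=\Pi\{P:R_P(\hat f_\beta)>\hat z_\beta+4\beta K+\varepsilon\}.$$

As in the scenario approach (Campi and Garatti, 2008), we bound a moment of $Z$ by counting subsets.

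Draw $K+L$ environments. Call a set $J$ of $L$ of them *bad* if the solution $(f',z')$ trained on the other $K$ satisfies $R_e(f')>z'+4\beta K+\varepsilon$ for every $e\in J$. Each fixed $J$ is bad with probability $\mathbb E[Z^L]$.

Now fix the environments and delete $L$ of them at random, one at a time. At each step, solve (3) for the current set $A$ and delete $e$ with probability $a_e/\Lambda$. With the remaining probability, stop. This is well defined by Lemma 13(ii).

Suppose that $J$ is bad and that all deletions so far lie in $J$. Lemma 12, applied to $J\cap A$ with $|A|\le2K$, gives $a(J\cap A)\ge\varepsilon/26$. The procedure therefore deletes exactly $J$ with probability at least $(\varepsilon/(26\Lambda))^L$. These events are disjoint for different $J$, so there are at most $(26\Lambda/\varepsilon)^L$ bad sets. Thus

$$\mathbb E[Z^L]\le\binom{K+L}{L}^{-1}\Big(\frac{26\Lambda}\varepsilon\Big)^L\le\Big(\frac{26\Lambda L}{\varepsilon K}\Big)^L.$$

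By Markov's inequality, $Z$ exceeds $52\Lambda L/(\varepsilon K)$ with probability at most $2^{-L}\le\delta$. Finally, $\hat z_\beta+4\beta K\le V_K+5/K$ by (5). ∎

### A.3 Proof of Theorem 3

**Upper bounds.** These follow from Theorem 7(i) and (ii), since $V_K\le V(\Pi)$. Suppose that $D_k\asymp k^\gamma(\log(k+1))^\lambda$. If $\gamma>0$, then $\sum_jD_{N/2^j}\lesssim D_N$. If $\gamma=0$, then $D_{3N^2}\lesssim D_N$. It remains to prove the lower bound.

**Construction.** Fix $Q_1,\dots,Q_k\in\mathcal Q$ with $k\le N$, and write $I=I(Q_1,\dots,Q_k)$. Define

$$w_e=\frac{p_e}{\sum_lp_l},\qquad g_e=\int\Big(2w_e-\sum_lw_l^2\Big)p_e.$$

Then $g_e\le1$ and $\sum_eg_e=I$. Let $G=\{e:g_e>0\}$, so that $\sum_{e\in G}g_e\ge I$. For $e\in G$, put

$$b_e=\tfrac12-\tfrac14g_e,\qquad u_e=\big(\tfrac12-b_e^2\big)^{1/2}.$$

We have $u_e\ge1/2$ and $b_e+u_e\le1$.

Fix $\eta>0$. Since $\sum_eQ_e$ is non-atomic, we can partition $\mathbb R^d$ into finitely many cells $C_j$ with $\sum_eQ_e(C_j)\le\eta$. Let $\sigma=(\sigma_{ej})$ be independent uniform signs, and put $\xi_e=\sum_j\sigma_{ej}\mathbf 1_{C_j}$.

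The law $\Pi_\sigma$ gives mass $1/N$ to each environment

$$X\sim Q_e,\qquad Y=b_e+u_e\xi_e(X),\qquad e\in G.$$

The remaining mass goes to an environment indexed by $0$, with $X\sim Q_1$ and constant $Y$. For the MSE and the regret, take $Y=1/2$ there and set $c_0=0$. For the negative reward, take $Y=1$ and set $c_0=1/2$. In each case, $\mathbb E_\sigma[c(P_e)]=c_0$ for $e\in G$. Put $v=1/4-c_0$.

**The benchmark is at most about $v$.** Consider $f^\circ=\frac12+\frac12\sum_{e\in G}w_e\xi_e\in\mathcal F$. For $e\in G$,

$$\begin{aligned}\mathbb E_\sigma[R_e(f^\circ)]+c_0&=\big(\tfrac12-b_e\big)^2+u_e^2-u_e\int w_ep_e+\tfrac14\int\sum_{l\in G}w_l^2\,p_e\\&\le\tfrac34-b_e-\tfrac14g_e=\tfrac14.\end{aligned}$$

In environment $0$, the expected risk is at most $1/4$ for the MSE and the regret, and at most $-1/2$ for the negative reward. So $\mathbb E_\sigma[R_e(f^\circ)]\le v$ for every $e\in G\cup\{0\}$.

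Each $R_e(f^\circ)$ is a sum of independent contributions from the cells. The contribution of $C_j$ has absolute value at most $4P_e^X(C_j)$, so the variance of the sum is at most $16\eta$. Therefore

$$\mathbb E_\sigma[V(\Pi_\sigma)]\le\mathbb E_\sigma\Big[\max_eR_e(f^\circ)\Big]\le v+4(N+1)\sqrt\eta.\tag{9}$$

**Unseen environments have larger risk.** Draw the indices of the $N$ environments independently of $\sigma$. For $e\in G$, let $E_e$ be the event that the test index is $e$ and no training index is $e$. These events are disjoint, and each has probability $N^{-1}(1-1/N)^K\ge1/(3N)$.

Conditionally on $E_e$, any estimator $\hat f$ is independent of $\xi_e$. Hence

$$\mathbb E[R_e(\hat f)\mid E_e]\ge u_e^2-c_0=v+\frac{g_e}4-\frac{g_e^2}{16}\ge v+\frac{3g_e}{16}.$$

Since $E_e$ is independent of $\sigma$, combining this with (9) gives

$$\sup_\Pi\mathbb E\big[(R_{K+1}(\hat f)-V(\Pi))_+\big]\ge\frac{I}{16N}-4(N+1)\sqrt\eta.$$

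Let $\eta\to0$ and take the supremum over the lists $Q_1,\dots,Q_k$. ∎

### A.4 Proofs of Proposition 4 and Corollaries 5 and 6

**Proposition 4.** For the upper bound, let $q$ be uniform on $\{1,\dots,N\}$, and define $a_e$ with these weights. Let $f$ minimize $R_q$, and let $f_{-e}$ minimize the pooled risk without environment $e$. Put $\Delta_e=R_e(f_{-e})-R_e(f)$. Then

$$\|f_{-e}-f\|_q^2\le R_q(f_{-e})-R_q(f)\le q_e\Delta_e.$$

As in Lemma 12, $\Delta_e\le4\sqrt{a_e\Delta_e}$, so $\Delta_e\le16a_e$. We also have $\sum_ea_e\le D_N$ and $\mathbb E[R_q(f)]\le\inf_g\mathbb E[R_{K+1}(g)]$. Exchangeability gives the bound $16\rho_K$.

For the lower bound, take a list of at most $N$ members of $\mathcal Q$. Repeat the whole list until its length $k$ lies in $[N,2N)$, which leaves $I$ unchanged. In environment $e$, let $Y$ be constant and equal to an independent uniform sign $\sigma_e$. Let $\Pi$ be uniform on these $k$ environments.

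With $w_e$ as in Appendix A.3 and $\bar p=k^{-1}\sum_ep_e$, the excess average risk is $\int(\hat f-\sum_ew_e\sigma_e)^2\bar p$. Each index is unseen with probability at least $1/3$, and the unseen signs are independent of $\hat f$. The expected excess is therefore at least

$$\frac13\int\sum_ew_e^2\,\bar p=\frac I{3k}\ge\frac I{6N}.\qquad∎$$

**Corollary 5.** Suppose that $\nu$ exists. For every $b>0$,

$$\kappa_k\le b+k\sup_{Q\in\mathcal Q}Q\{dQ/d\nu>b\}.\tag{10}$$

The supremum tends to zero as $b\to\infty$, because $\nu\{dQ/d\nu>b\}\le1/b$. By (2), $\rho_K\to0$, and Theorem 3 gives $M_K\to0$.

For the converse, we use a theorem of Bartle et al. (1955); see Diestel and Uhl (1977, Proposition I.1.17 and Theorem I.2.4). It states that such a $\nu$ exists if $\sup_{Q\in\mathcal Q}Q(C_j)\to0$ for every sequence of disjoint measurable sets $C_j$. If no $\nu$ exists, we can thus find $\varepsilon>0$, disjoint sets $C_j$ and $Q_j\in\mathcal Q$ with $Q_j(C_j)\ge\varepsilon$ for all $j$. By the Cauchy–Schwarz inequality,

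$$(N\varepsilon)^2\le\Big(\int\max_{e\le N}p_e\Big)^2\le N\,I(Q_1,\dots,Q_N).$$

Hence $\rho_K\ge\varepsilon^2$ for all $K$, and Theorem 3 applies. ∎

**Corollary 6.** In each case, we use Theorem 7(ii) for the upper bound and $M_K\ge\rho_K/16$ for the lower bound.

In case 1, convexity of $x\mapsto1/x$ gives $I\le\max_{e,l}\int p_e^2/p_l$. This equals $1$ for a single distribution and is at most $\exp(r^2)$ for the Gaussian family. So $D_k$ is bounded.

For the other cases, partition the space into a set $C_0$ of $\nu$-measure $1/2$ and sets $C_1,\dots,C_N$ of measure $1/(2N)$. For $\tau\in[0,1]$, the densities

$$p_e=2(1-\tau)\mathbf 1_{C_0}+2N\tau\mathbf 1_{C_e}$$

have $I\ge N\tau$. Thus $\rho_K\ge\tau$ whenever they define members of $\mathcal Q$.

In case 2, $\|p_e\|_\alpha\le2^\gamma+\tau(2N)^\gamma$. We may take $\tau=\min\{1,(B^\gamma-2^\gamma)/(2N)^\gamma\}$, which gives the lower bound. The upper bound follows from $\kappa_k\le k^{1/\alpha}B^\gamma$ and $M_K\le5$.

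In case 3, the divergence of $p_e$ is at most $\log2+\tau\log N$, so we may take $\tau=(1-\log2)/\log N$. Conversely, every admissible density satisfies $\int p(\log p)_+\,d\nu\le2$. Taking $b=\sqrt k$ in (10) gives $\kappa_k\le\sqrt k+4k/\log k$ for $k\ge2$. ∎

### A.5 Proofs of Theorem 9 and Corollary 10

**Reduction to empirical distributions.** Draw $m$ auxiliary observations from $P_{K+1}$, and replace every covariate vector by its leaf index. The resulting $N$ empirical distributions are independent and identically distributed. Let $n_{et}$ count the observations from environment $e$ in leaf $t$, and put

$$\hat D:=\frac1m\max_{U\subseteq\{1,\dots,N\}}\sum_{t=1}^T\frac{\sum_{e\in U}n_{et}^2}{\sum_{e\in U}n_{et}}.$$

Write $\hat R_e$ for the empirical risks and $\hat V_K$ for the empirical MaxRM value. Inequality (7) and Lemma 13(ii) give

$$\mathbb E\big[(\hat R_{K+1}(\hat h)-\hat V_K)_+\big]\le\frac3N+\frac{52\log_2(6N^2)}N\,\mathbb E[\hat D].\tag{11}$$

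For the MSE and the negative reward, the empirical risk is unbiased. By conditional Jensen's inequality, (11) also holds with $R_{K+1}$ in place of $\hat R_{K+1}$.

Condition on the environments and fix a tree that attains $V_K(\mathcal L)$. Its losses lie in an interval of length $5$. Hoeffding's lemma and the sub-Gaussian maximal inequality give

$$\mathbb E\big[(\hat V_K-V_K(\mathcal L))_+\big]\le\tfrac52\sqrt{2(\log N)/m}.\tag{12}$$

**Bounding $\hat D$.** We continue to condition on the environments. Put

$$\lambda_{et}=mP_e^X(\mathcal X_t),\qquad r_t=\max_e(n_{et}-2\lambda_{et})_+.$$

The binomial moment generating function gives $\mathbb E[\exp(n_{et}-2\lambda_{et})]\le1$, so $\mathbb E[r_t]\le\log(N+1)$. For each pair $(e,t)$, either $n_{et}\le2r_t$ or $n_{et}\le4\lambda_{et}$. Therefore

$$n_{et}^2\le16\lambda_{et}^2+2r_tn_{et}.\tag{13}$$

Call a pair $(U,\mathcal T)$, consisting of a set of environments and a set of leaves, *depleted* if

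$$\sum_{U\times\mathcal T}n_{et}<\tfrac12\sum_{U\times\mathcal T}\lambda_{et}.$$

Let $W$ be the largest value of $\sum_{U\times\mathcal T}\lambda_{et}$ over depleted pairs, or zero if there is none. Each total count is a sum of independent Bernoulli variables. The Chernoff bound and a union bound give $\mathbb P(W>x)\le2^{N+T}\exp(-x/8)$, so $\mathbb E[W]\le8(N+T+1)$.

Fix $U$, and let $\mathcal T$ consist of the leaves with $\sum_Un_{et}<\frac12\sum_U\lambda_{et}$. These leaves contribute at most their total count, hence at most $W/2$, to the sum defining $m\hat D$. For every other leaf, (13) gives

$$\frac{\sum_Un_{et}^2}{\sum_Un_{et}}\le32\,\frac{\sum_U\lambda_{et}^2}{\sum_U\lambda_{et}}+2r_t\le32m\int_{\mathcal X_t}\frac{\sum_Up_e^2}{\sum_Up_e}+2r_t.$$

The last step uses the Cauchy–Schwarz inequality on $\mathcal X_t$. Summing over leaves, maximizing over $U$ and taking expectations yields

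$$\mathbb E[\hat D]\le32D_N+\frac{2T\log(N+1)+4(N+T+1)}m.$$

Together with (11) and (12), this proves Theorem 9 up to an additional term of order $(\log N)/m$. If $\log N\le m$, that term is at most $\sqrt{(\log N)/m}$. Otherwise the theorem is trivial, since its left side is at most $5$. ∎

**Corollary 10.** Let $f_q$ be the regression function of the mixture with weights $q$. By the minimax theorem on $[-1,1]^T$ and the simplex,

$$V_K(\mathcal L)=\max_q\min_\theta\big\{R_q(f_q)+\|h_\theta-f_q\|_q^2\big\}\le V_K+C'T^{-2s/d},$$

where $C'$ depends only on $d$ and the Hölder constant. Insert this in Theorem 9. ∎
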